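# RIGIDITY OF FOCAL POINTS IN SMOOTH DUAL DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when a smooth normal solution of Nowakowski's dual equation can pass through a focal point while its dual value remains a function of the state. If the Hamiltonian is smooth and has positive definite Hessian in the multiplier, every focus must be perfect. If it is also superlinear and the solution is defined for all multipliers, then all extremals focus at the same instants, along affine subspaces. When, in addition, the Hamiltonian depends on the multiplier alone, we classify the solutions of this kind that are defined for all times.

## 1. INTRODUCTION

Our starting point is the Bolza problem

$$\text{minimize}\quad \int_a^b L(t,x(t),u(t))\,dt+l(x(b)),\tag{1}$$

$$\dot x=f(t,x,u),\qquad u(t)\in U(t),\qquad x(a)=c\in R^n,\tag{2}$$

with Hamiltonian $H(t,x,y)=\sup\{yf(t,x,u)-L(t,x,u):u\in U(t)\}$. Smooth will mean $C^\infty$. The standing assumption is:

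(A) $H$ is smooth and $H_{yy}$ is positive definite.

In §3 we add:

(B) $H(t,x,y)/|y|\to+\infty$ as $|y|\to\infty$, for each $(t,x)$.

Both hold, for instance, if $f=u$, $U(t)=R^n$, and $L$ is smooth and superlinear in $u$ with $L_{uu}>0$.

Building on [9], Nowakowski [10] developed a form of dynamic programming whose independent variable is the multiplier $(y^0,y)$. His unknown $V$ is homogeneous in that variable, so for normal multipliers we may fix $y^0=-1$. The dual equation then reads

$$V_t(t,y)+H(t,-V_y(t,y),y)=0.\tag{3}$$

By a *solution* we mean a smooth solution of (3) in an open set $P\subset R^{n+1}$. It determines a state and a dual value,

$$x(t,y)=-V_y(t,y),\qquad S_D(t,y)=yV_y(t,y)-V(t,y).$$

Let $T=\{(t,x(t,y)):(t,y)\in P\}$. We call $V$ *single-valued* if there is a function $Z$ on $T$, of which no regularity is required, such that

$$S_D(t,y)=Z(t,x(t,y)),\qquad (t,y)\in P.\tag{4}$$

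The sufficiency argument of [10] uses the dual value in this form [10, Proposition 2.1(ii)], and its conclusion can fail without (4); see Example 1.

A point $(t,y)\in P$ is *focal of multiplicity* $m$ if $\dim\ker V_{yy}(t,y)=m\ge1$. The *fibre* over $(t,x)$ is the set $N(t,x)$ of all $y$ with $x(t,y)=x$. A focal point is *perfect* if its fibre is, near that point, a submanifold of dimension $m$. In that case an $m$-parameter family of extremals meets exactly at one point.

Away from focal points, a single-valued solution is a classical solution of the Hamilton–Jacobi equation written in other variables (Proposition 2.1). Whatever a smooth dual solution adds to the classical method is therefore located at its focal points. The example in [10] has such points, but it is linear-quadratic and all its extremals meet at once. This raises our question: *in what ways can a single-valued solution pass through a focal point?*

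We prove three results.

1. Under (A), a focal point is perfect if and only if (4) holds, near it, over the one extremal passing through it (Theorem 2.1).
2. Under (A) and (B), a single-valued solution defined for all $y\in R^n$ has affine fibres, and the rank of $V_{yy}(t,y)$ depends only on $t$ (Theorem 3.1). Thus it is classical except at no more than $n$ instants, at each of which the whole field collapses.
3. If, moreover, $H=H(y)$ and the solution is defined for all $t\in R$, the field is a product of point sources and $H$ splits accordingly (Theorem 3.2). For $L=|u|^2/2$, $f=u$, the function $V(t,\cdot)$ is a quadratic polynomial.

We do not treat abnormal multipliers, or the Lipschitz solutions and measurable data allowed in [10].

Morse and Littauer [7] and Warner [13] showed that a family of extremals is never injective near a conjugate point. Bifurcation theory for potential operators [1, 12] gives related existence results. Warner also obtained perfect focusing where the multiplicity is locally constant and at least two. With no condition on multiplicities, it was proved by Ozawa [11] for compact taut submanifolds and by Wiesendorf [14] for taut submanifolds of complete Riemannian manifolds. Tautness is a global homological condition, closely tied to Dupin hypersurfaces [3]. Theorem 2.1 replaces it by a local condition along one extremal, which is also necessary. In particular it sharpens the Morse–Littauer–Warner theorem (Corollary 2.1). For general smooth fields the first focal time is known to be locally semiconcave [2]; in the setting of Theorem 3.1 every focal time is constant.

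Three ideas are borrowed. Proposition 2.2 uses a penalized form of extremization over small spheres, familiar from bifurcation theory [1]. Step 2 of Theorem 3.1 adapts an argument of Nomizu and Rodríguez [8]. Theorem 3.2 is in the spirit of the cylinder theorem of Hartman and Nirenberg [6] and of Cartan's treatment of isoparametric hypersurfaces (see [3]).

## 2. THE DUAL VALUE NEAR A FOCAL POINT

This section is local: (A) is needed only near the points $(t,x(t,y),y)$. Put

$$F(t,x,y)=V(t,y)+xy.$$

The critical set of $F(t,x,\cdot)$ is $N(t,x)$. At a point $y$ of this set the critical value is $-S_D(t,y)$ and the Hessian is $V_{yy}(t,y)$. Hence (4) says that each function $F(t,x,\cdot)$ has at most one critical value.

A *characteristic* is a solution of $\dot y=-H_x(t,x(t,y),y)$.

**Proposition 2.1.** (i) *Let $y(t)$ be a characteristic, $x(t)=x(t,y(t))$ and $A(t)=V_{yy}(t,y(t))$. Then*

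$$\dot x=H_y,\qquad \frac d{dt}S_D(t,y(t))=H-yH_y,$$

*and*

$$\dot A(t)[e,e']=-H_{yy}[e,e']\qquad\text{for } e,e'\in\ker A(t).\tag{5}$$

(ii) *If $V$ is single-valued, then $F(t,x,\cdot)$ has at most one nondegenerate critical point. The map $(t,y)\mapsto(t,x(t,y))$ takes the set of nonfocal points diffeomorphically onto an open set, on which $Z$ is smooth and*

$$Z_t=H(t,x,-Z_x).\tag{6}$$

*Proof.* Differentiating (3) in $y$ gives $V_{ty}=V_{yy}H_x-H_y$. Hence $\dot x=-V_{ty}-V_{yy}\dot y=H_y$. The second formula follows from $S_D=-V-xy$. Another differentiation gives

$$\dot A=-H_{yy}+AH_{xy}+H_{yx}A-AH_{xx}A,$$

which implies (5).

A nondegenerate critical point $y$ continues smoothly as $(t,x)$ varies. Its critical value has derivative $V_t$ in $t$ and gradient $y$ in $x$. By (4) this value is $-Z(t,x)$. So $Z$ is smooth near $(t,x)$, it satisfies (6), and $y=-Z_x(t,x)$ is uniquely determined. ∎

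The next proposition is the main step. We use Danskin's theorem [4] in the following form. If a smooth function of $(t,\sigma)$ has, for each $\sigma$, a unique maximizer $t$ in a fixed compact interval, then its maximum is $C^1$ in $\sigma$, and the derivative is the partial derivative in $\sigma$ at the maximizer.

**Proposition 2.2.** *Let $\psi(t,z)$ be smooth near the origin of $R\times R^m$, with*

$$\psi(t,0)=0,\qquad \psi_z(t,0)=0,\qquad \psi_{zz}(0,0)=0,\qquad \psi_{tzz}(0,0)>0.\tag{7}$$

*Suppose that $\psi(t,z)=0$ whenever $\psi_z(t,z)=0$. Then $\psi(0,z)=0$ for all small $z$.*

*Proof.* After a linear change of $z$, the matrix $\psi_{tzz}(0,0)$ is twice the identity. Fix a small $\delta>0$. For $|r|\le\delta$, $|t|\le\delta$ and $q\in R^m$ with $|q|\le2$, put

$$\Gamma(r,t,q)=r^{-2}\psi(t,rq)-t-Mt^2.$$

This function is smooth also at $r=0$, because

$$r^{-2}\psi(t,rq)=\int_0^1(1-s)\,\psi_{zz}(t,srq)[q,q]\,ds.$$

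Choose $M$ so large that $\Gamma_{tt}<0$ throughout, and define

$$\gamma(r,q)=\max_{|t|\le\delta}\Gamma(r,t,q),\qquad \mu(r)=\min_{|q|\le2}\gamma(r,q).$$

Then $\gamma$ is $C^1$ and $\mu$ is Lipschitz.

We have $\Gamma(0,0,q)=0$ and $\Gamma_t(0,0,q)=|q|^2-1$. Thus $\gamma(0,q)$ is zero for $|q|=1$ and positive otherwise. Consequently $\mu(0)=0$, and there is $r_0>0$ such that for $0\le r\le r_0$ every minimizer of $\gamma(r,\cdot)$ satisfies $|q|<2$.

Let $0<r<r_0$, let $q$ be such a minimizer, and let $t$ maximize $\Gamma(r,\cdot,q)$. Then

$$0=\gamma_q(r,q)=r^{-1}\psi_z(t,rq).$$

By hypothesis $\psi(t,rq)=0$ as well. Therefore

$$\gamma_r(r,q)=-2r^{-3}\psi(t,rq)+r^{-2}\psi_z(t,rq)\,q=0.$$

The function $\gamma(\cdot,q)-\mu$ is nonnegative and vanishes at $r$. So $\mu'(r)=0$ whenever this derivative exists. It follows that $\mu=0$ on $[0,r_0]$.

Now take a small $z\ne0$. Since $\psi_t(0,z)=|z|^2+O(|z|^3)$, we may put $r=\psi_t(0,z)^{1/2}$ and $q=z/r$, with $r\le r_0$ and $|q|\le2$. Then $\Gamma_t(r,0,q)=0$, and concavity in $t$ gives

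$$r^{-2}\psi(0,z)=\Gamma(r,0,q)=\gamma(r,q)\ge\mu(r)=0.$$

The function $-\psi(-t,z)$ satisfies the same hypotheses, which yields the opposite inequality. ∎

**Theorem 2.1.** *Assume* (A). *Let $(t_0,y_0)$ be a focal point of a solution $V$, and let $y(t)$ be the characteristic through it. The following are equivalent:*

(i) *for all $(t,y)$ in some neighbourhood of $(t_0,y_0)$, the equality $x(t,y)=x(t,y(t))$ implies $S_D(t,y)=S_D(t,y(t))$;*

(ii) *the focal point $(t_0,y_0)$ is perfect.*

*In particular, if $V$ is single-valued, every component of every fibre is a smooth submanifold whose tangent space at $y$ is $\ker V_{yy}(t,y)$.*

*Proof.* Let $t_0=0$ and put

$$G(t,h)=V(t,y(t)+h)-V(t,y(t))-V_y(t,y(t))h.$$

A point $h$ is critical for $G(t,\cdot)$ exactly when $x(t,y(t)+h)=x(t,y(t))$. In that case

$$G(t,h)=S_D(t,y(t))-S_D(t,y(t)+h).$$

Let $A(t)=G_{hh}(t,0)$ and $K=\ker A(0)$. Write $h=z+\zeta$ with $z\in K$ and $\zeta\in K^\perp$. Near the origin, the equation $G_\zeta=0$ has a unique smooth solution $\zeta(t,z)$, and $\zeta(t,0)=0$, $\zeta_z(0,0)=0$. Put

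$$\psi(t,z)=-G(t,z+\zeta(t,z)).$$

The critical points of $\psi(t,\cdot)$ near zero correspond to those of $G(t,\cdot)$.

Clearly $\psi(t,0)=0$ and $\psi_z(t,0)=0$. The matrix $-\psi_{zz}(t,0)$ is the Schur complement of the $K^\perp$ block of $A(t)$. The off-diagonal blocks of $A(t)$ are $O(t)$, so (5) gives

$$\psi_{zz}(t,0)=t\,H_{yy}|_K+O(t^2).$$

Thus (7) holds.

If (i) holds, Proposition 2.2 shows that $\psi(0,\cdot)$ vanishes near zero. The fibre is then locally the graph $\{y_0+z+\zeta(0,z)\}$, which is tangent to $K$ at $y_0$. This proves (ii).

Conversely, the fibre is always locally contained in this graph. If it is a submanifold of the same dimension, the two coincide near $y_0$, so $\psi(0,\cdot)=0$ near zero. Write $\psi=t\chi$ with $\chi$ smooth. Then $\chi_z(t,0)=0$ and $\chi_{zz}(0,0)>0$. For small $t\neq0$, the only critical point of $\psi(t,\cdot)$ in a fixed neighbourhood of zero is therefore $z=0$. This proves (i).

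The last assertion follows at focal points from what has been proved, and at other points from the inverse function theorem. ∎

The theorem applies also to families of extremals that are not given in dual form. We record the case of geodesics.

**Corollary 2.1.** *Let $p$ be a point of a smooth Riemannian manifold, and suppose that $d\exp_p$ has a kernel of dimension $m\ge1$ at $v$. Then exactly one of the following holds:*

(i) *near $v$, the set $\exp_p^{-1}(\exp_pv)$ is a submanifold of dimension $m$;*

(ii) *there are $v_k\to v$ and $s_k\to1$ with $\exp_pv_k=\exp_p(s_kv)$ and $|v_k|\ne|s_kv|$.*

*Proof.* Work in a chart at $\exp_pv$, and let $H$ be the kinetic energy. For $(t,v')$ near $(1,v)$, let $x=\exp_p(tv')$, let $y$ be the momentum of this geodesic, and put $s=-t|v'|^2/2$. The first variation formula reads $ds=H\,dt-y\,dx$.

Let $X=x_{v'}$ and $Y=y_{v'}$ at $(1,v)$. These matrices have no common kernel, and $X^TY$ is symmetric. Hence $\det(Y+\kappa X)$ is nonzero for $\kappa=\sqrt{-1}$, and so for some real $\kappa$. For this $\kappa$, the variables $t$ and $\tilde y=y+\kappa x$ are local coordinates.

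The function $V=-s+\kappa|x|^2/2-x\tilde y$ satisfies $dV=-H\,dt-x\,d\tilde y$. Thus it solves (3) for the Hamiltonian $H(x,\tilde y-\kappa x)$, which satisfies (A). Its dual value is $s-\kappa|x|^2/2$, and its characteristics are the curves $v'=\text{const}$. Now apply Theorem 2.1. ∎

## 3. SOLUTIONS DEFINED FOR ALL MULTIPLIERS

In general, perfect foci may have curved fibres and may occur at different times on different extremals (Example 2). We now show that (B) excludes both phenomena when all multipliers are present.

**Theorem 3.1.** *Assume* (A) *and* (B). *Let $I$ be an open interval and $V$ a solution in $I\times R^n$. Then $V$ is single-valued if and only if every nonempty fibre is an affine subspace.*

*In that case there are instants $t_1<\dots<t_k$ in $I$, possibly none, and positive integers $m_i$ with $m_1+\dots+m_k\le n$, such that:*

(i) *the map $x(t_i,\cdot)$ has rank $n-m_i$ at every point of $R^n$;*

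(ii) *for every other $t\in I$, the map $x(t,\cdot)$ is a diffeomorphism of $R^n$ onto an open set.*

*The part of $T$ lying off these instants is open, and there $Z$ is a smooth solution of* (6).

*Proof.* If the fibres are affine, $F(t,x,\cdot)$ is constant on each of them, so $V$ is single-valued.

Suppose conversely that $V$ is single-valued. Fix $(t_0,x_0)\in T$ and let $N=N(t_0,x_0)$. This is a closed subset of $R^n$. By Theorem 2.1, it is a union of at most countably many closed connected submanifolds, each open in $N$. For $\xi\in R^n$ define

$$\phi_\xi(y)=H(t_0,x_0,y)-\xi y,\qquad y\in N.$$

*Step 1. Each $\phi_\xi$ has at most one nondegenerate critical point on $N$.* Here an isolated point of $N$ counts as a nondegenerate critical point.

Let $y_1$ be such a point, and put $F^\varepsilon=F(t_0+\varepsilon,x_0+\varepsilon\xi,\cdot)$. Choose coordinates $(z,\zeta)$ near $y_1$ in which $N=\{\zeta=0\}$. The kernel of the Hessian of $F^0$ is the tangent space of $N$, so $F^0_{\zeta\zeta}$ is invertible. Solve $F^\varepsilon_\zeta=0$ for $\zeta=\zeta(\varepsilon,z)$, with $\zeta(0,z)=0$, and let

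$$Q(\varepsilon,z)=F^\varepsilon(z,\zeta(\varepsilon,z)).$$

The function $Q(0,\cdot)$ is a constant $Q_0$. By (3),

$$Q_\varepsilon(0,z)=V_t(t_0,y)+\xi y=-\phi_\xi(y),\qquad y=(z,0).$$

So $(Q-Q_0)/\varepsilon$ extends smoothly to $\varepsilon=0$, where it equals $-\phi_\xi$. For small $\varepsilon\ne0$ it has a nondegenerate critical point near $y_1$. By the Schur complement formula, so does $F^\varepsilon$, and this point tends to $y_1$ as $\varepsilon\to0$.

Two different choices of $y_1$ would give two nondegenerate critical points of $F^\varepsilon$, contrary to Proposition 2.1(ii).

*Step 2. The set $N$ is an affine subspace.*

A smooth function on a submanifold of $R^n$ becomes a Morse function after adding almost any linear function [5, Chapter 1, §7]. Hence $\phi_\xi$ is Morse on $N$ for almost every $\xi$. By (B), it attains a minimum on each component. Step 1 shows that $N$ is connected.

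Suppose that the second fundamental form $\mathrm{II}$ of $N$ does not vanish. Choose $y_1\in N$, a tangent vector $e$, and a normal vector $\nu$ with $\nu\cdot\mathrm{II}(e,e)>0$. For

$$\xi=H_y(t_0,x_0,y_1)+s\nu,$$

the point $y_1$ is critical for $\phi_\xi$, with Hessian $H_{yy}|_{T_{y_1}N}-s\,\nu\cdot\mathrm{II}$. The determinant of this form is a nonzero polynomial in $s$. For large $s$ the form is therefore nondegenerate and negative on $e$.

Thus $\phi_\xi$ has a nondegenerate critical point that is not a minimum, and this persists for all nearby $\xi$. Choose among them one for which $\phi_\xi$ is Morse. Its minimum is a second nondegenerate critical point, contradicting Step 1.

So $\mathrm{II}=0$. Being closed and connected, $N$ is an affine subspace.

*Step 3. The focal times do not depend on the multiplier.*

Let $(t_0,y_0)$ be focal and $K=\ker V_{yy}(t_0,y_0)$. By Step 2, $V_y(t_0,\cdot)$ is constant on $y_0+K$. Hence

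$$V_{yyy}(t_0,y_0)[e,e',\cdot\,]=0,\qquad e,e'\in K.$$

Together with (5), this gives $V_{tyy}(t_0,y_0)|_K=-H_{yy}|_K$. The Schur complement $\Sigma(t,y)$ of the $K^\perp$ block of $V_{yy}(t,y)$ therefore satisfies

$$\Sigma(t,y)=-(t-t_0)H_{yy}|_K+O\big(|t-t_0|^2+|y-y_0|^2\big).$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $V_{yy}$. The inertia of $V_{yy}$ is the sum of the inertia of $\Sigma$ and that of the invertible $K^\perp$ block. Consequently, if $\lambda_j(t_0,y_0)=0$, there is $C$ such that, near $(t_0,y_0)$,

$$\begin{aligned}
\lambda_j(t,y)&>0\quad\text{for } t<t_0-C|y-y_0|^2,\\
\lambda_j(t,y)&<0\quad\text{for } t>t_0+C|y-y_0|^2.
\end{aligned}\tag{8}$$

In particular, $\lambda_j(\cdot,y)$ passes from positive to negative values at each of its zeros. So it has at most one zero $\tau_j(y)$ in $I$.

By (8), the domain of $\tau_j$ is open and $\tau_j(y)-\tau_j(y_0)=O(|y-y_0|^2)$ at each point $y_0$ of it. Thus $\tau_j$ has zero derivative and is locally constant. For each $t$, the set $\{y:\lambda_j(t,y)=0\}$ is then both open and closed. Hence $\tau_j$ is either nowhere defined or constant on $R^n$.

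Let the $t_i$ be the distinct constants so obtained, and let $m_i$ be the number of indices $j$ with $\tau_j=t_i$. This gives (i). The remaining assertions follow from Proposition 2.1(ii). ∎

At each $t_i$, the section of $T$ is a countable union of submanifolds of codimension $m_i$. Optimality relative to $T$ thus includes an interior constraint at that instant. The next corollary shows that the constraint cannot be dropped.

**Corollary 3.1.** *Let $f=u$, $U(t)=R^n$, and let $L$ be smooth and superlinear in $u$ with $L_{uu}>0$. Let $V$ be a single-valued solution in $I\times R^n$, where $I\supset[a,b]$, and suppose that $S_D(b,y)=l(x(b,y))$ for all $y$.*

*Suppose that for one characteristic $\bar y(t)$, $t\in[a,b]$, the trajectory $\bar x(t)=x(t,\bar y(t))$ is a weak local minimizer of* (1), (2) *with $c=\bar x(a)$. Then $V$ has no focal point with $a<t<b$, and $Z$ is a smooth solution of* (6) *in the open set $T\cap\{a<t<b\}$.*

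*Proof.* Suppose that some $t_i$ lies in $(a,b)$. By Theorem 3.1, the fibre through $\bar y(t_i)$ contains points $y'\ne\bar y(t_i)$ arbitrarily close to $\bar y(t_i)$. Follow $\bar x$ up to $t_i$, and then follow the trajectory of the characteristic through $(t_i,y')$.

Along characteristics, $y=L_u$ and $H-yH_y=-L$. By Proposition 2.1(i) and (4), the new arc has the same cost as $\bar x$. It is close to $\bar x$ in the Lipschitz norm, so it too is a weak local minimizer. But its momentum $L_u$ jumps at $t_i$, contrary to the Weierstrass–Erdmann condition. ∎

For state-independent Hamiltonians, the solutions defined for all times can be listed.

**Theorem 3.2.** *Let $H=H(y)$ satisfy* (A) *and* (B), *and let $V$ be a solution in $R\times R^n$. Then $V$ is single-valued if and only if there are a decomposition $R^n=E_1\oplus\dots\oplus E_k$ into nonzero subspaces, numbers $t_1<\dots<t_k$, smooth functions $H_i$ on $E_i$, and an affine function $\alpha$ such that*

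$$H(y)=\sum_{i=1}^kH_i(y_i),\qquad V(t,y)=\sum_{i=1}^k(t_i-t)H_i(y_i)+\alpha(y).\tag{9}$$

*Here $y_i$ is the component of $y$ in $E_i$.*

*Proof.* If (9) holds, each $\nabla H_i$ is injective. The fibres are then points or translates of some $E_i$, so $V$ is single-valued.

We prove the converse by induction on $n$. By (3), $V=w(y)-tH(y)$ for a smooth function $w$. The focal times over $y$ are the roots of $\det(w''(y)-tH''(y))$, all of which are real. By Theorem 3.1, these roots $t_1<\dots<t_k$ and their multiplicities $m_i$ are independent of $y$.

Translate time so that $t_1=0$. Then $w$ is convex. The fibre of $-\nabla w$ through the origin is a subspace $E_1$ of dimension $m_1$. Subtracting an affine function from $w$, which preserves (4), we may assume that $w=0$ on $E_1$. A finite convex function that is constant on a subspace is invariant under translations by that subspace. So, writing $y=(e,\eta)\in E_1\times E'$ with $E'=E_1^\perp$, we have

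$$w(e,\eta)=g(\eta),\qquad g''>0.$$

If $E'=\{0\}$, we are done. This covers $n=1$.

Otherwise, for $v\in E_1$ put

$$H^v(\eta)=\min_{e\in E_1}\{H(e,\eta)-ve\}.$$

This function satisfies (A) and (B) on $E'$, and it is concave in $v$. For $t\ne0$, the critical points of $g-tH^v+\xi\eta$ correspond to those of

$$F(t,(tv,\xi),\cdot)=g(\eta)-t\big[H(e,\eta)-ve\big]+\xi\eta,$$

with the same values and the same nullities. For $t=0$ we have $g''>0$. Hence $g-tH^v$ is single-valued, and its focal times are $t_2,\dots,t_k$, whatever $v$ is.

The induction hypothesis gives a decomposition

$$E'=E_2(v)\oplus\dots\oplus E_k(v).$$

At every point $\eta$, these subspaces are mutually orthogonal for both $g''$ and $(H^v)''$, and

$$(H^v)''=g''/t_i\quad\text{on }E_i(v).\tag{10}$$

We show that the decomposition is independent of $v$, working downwards from $j=k$. Suppose that $W_j=E_2(v)\oplus\dots\oplus E_j(v)$ is independent of $v$, as it is for $j=k$. On $W_j$ consider

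$$\Phi(v,\eta)=H^v(\eta)-g(\eta)/t_j.$$

This function is concave in $v$. Since $0<t_2<\dots<t_j$, (10) shows that it is convex in $\eta$, with Hessian kernel exactly $E_j(v)$.

Take $v_0,v\in E_1$ and $d\in E_j(v_0)$. For all $s\in R$,

$$\Phi(v,sd)+\Phi(2v_0-v,sd)\le2\Phi(v_0,sd).$$

The right side is affine in $s$, and both terms on the left are convex. A convex function on $R$ with an affine majorant is affine, so the sum on the left is affine, and hence so is each term. Thus $d\in E_j(v)$, and $E_j$ is independent of $v$. The same is then true of $W_{j-1}$, which is the orthogonal complement of $E_j$ in $W_j$ with respect to $g''(0)$. This completes the downward induction.

By (10), $(H^v)''$ is independent of $v$. Therefore

$$H^v(\eta)=H^0(\eta)+\beta(v)\eta+\beta_0(v),\qquad \beta(0)=0.$$

The right side is concave in $v$ for every $\eta$. Replacing $\eta$ by $s\eta$ and letting $s\to\pm\infty$ shows that $\beta$ is affine. So $\beta(v)\eta=-v\cdot B\eta$ for a linear map $B:E'\to E_1$. Inverting the Legendre transform in $e$, we obtain

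$$H(e,\eta)=\sup_v\{ve+H^v(\eta)\}=H^0(\eta)+H_1(e-B\eta),$$

where $H_1(e)=H(e,0)-H^0(0)$. Combined with the splitting of $H^0$ and $g$, this proves (9) for the subspaces $E_1$ and $\{(B\eta,\eta):\eta\in E_i\}$, $i=2,\dots,k$. ∎

*Remarks to Theorem 3.2.* (i) If $H$ admits no nontrivial splitting, then $k=1$, and the field consists of all extremals through one point of space-time.

(ii) If $H=|y|^2/2$, each $H_i$ is quadratic, so $V(t,\cdot)$ is a quadratic polynomial.

(iii) The whole time axis is needed. In the plane, take $H=|y|^2/2$ and any smooth $g$ on $R$ with $g''\ge1$. Then $V=g(y_2)-t|y|^2/2$ has affine fibres for $t<1$ and is focal at $t=0$, but need not be quadratic.

We finish with examples concerning the remaining hypotheses and the relation to [10].

**Example 1.** Let $n=1$, $f=u$, $L=u^2/2$, $[a,b]=[-1,1]$ and $c=0$. Put $V=-y^4/4-ty^2/2$. Then

$$x(t,y)=y^3+ty,\qquad S_D(t,y)=-\tfrac34y^4-\tfrac12ty^2.$$

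The map $x(1,\cdot)$ is a diffeomorphism, so the boundary condition $S_D(1,y)=l(x(1,y))$ defines a smooth $l$. The constant multipliers $0$ and $1$ give the trajectories $0$ and $1+t$, both starting at $c$. Each attains the maximum in the dual equation, but their costs are $0$ and $-1/4$. So condition (4) cannot be omitted from the dual verification argument.

**Example 2.** Let $n\ge2$, $H=|y|^2/2$ and $V=|y|-t|y|^2/2$ in $P=\{t>0,\ y_1>0\}$. Here

$$x(t,y)=(t|y|-1)\,y/|y|,\qquad S_D(t,y)=-t|y|^2/2.$$

A nonzero state determines $y$. The fibre over $x=0$ is the hemisphere $|y|=1/t$, on which $S_D$ is constant. Thus $V$ is single-valued, with curved fibres and focal time $1/|y|$. Theorem 3.1 therefore fails on a half-space of multipliers.

**Example 3.** Let $H=e^{y_1}+e^{y_2}$, which satisfies (A) but not (B). Put $V=\log H-tH$ in $(0,\infty)\times R^2$. Then

$$x=(t-1/H)\nabla H,\qquad x_1+x_2=tH-1.$$

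Again a nonzero state determines $y$, while $S_D=1+\log t$ on the fibre over $x=0$. So $V$ is single-valued, and it is focal along $t=1/H(y)$. Hypothesis (B) therefore cannot be omitted from Theorem 3.1.

**Example 4.** The problem treated in [10] is to minimize

$$\int_{-1}^0u^2\,dt+\frac12\int_0^\pi(u^2-x^2)\,dt$$

subject to $\dot x=B(t)u$, $|u|\le1$ and $x(-1)=x(\pi)=0$. Here $B=1$ on $(0,\pi]$, $|B|\le1$, and $\int_{-1}^0B^2\,dt>0$. Its data are discontinuous in $t$, so our theorems do not apply to it literally, but it behaves as they describe.

The solution given in [10] has $x(0,y)=0$ for every $y$. The optimality of $x=0$ obtained there is thus relative to trajectories with $x(0)=0$.

Without that constraint, $x=0$ is not even a weak local minimizer. For small $\xi>0$ one can reach $x(0)=\xi$ at cost $O(\xi^2)$, and then follow

$$x(t)=\sigma\sin t+\xi(1-t/\pi).$$

The total cost is $-\sigma\xi+O(\xi^2)$, which is negative for $0<\xi\ll\sigma\ll1$.
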